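# A Quadratic Separation Between Projected and Latent Gradient Descent with Generative Priors for Compressive Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal in the range of a generative network can be sought by gradient descent in the latent space, or by projected gradient descent in the signal space. Experiments indicate that the second method needs fewer measurements, even though its projection is itself computed by latent gradient descent. Existing analyses assume a projection oracle, so they cannot account for this. We prove that the advantage can be quadratic. We construct generators with latent dimension $O(k)$ for which alternating phase projected gradient descent, using no oracle, recovers any given signal from $\tilde O(k)$ Gaussian measurements. With the same small descent steps, latent gradient descent fails until the number of measurements reaches $k^2$ up to logarithms, even with polynomially many random restarts. The gap also occurs for linear measurements and for ReLU networks with one hidden layer. It is caused by a form of friction that the measurement matrix creates between latent variables.

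## 1. Introduction

### 1.1 Motivation

Compressive phase retrieval asks for a signal $x^*\in\mathbb R^n$ given $m<n$ magnitudes
$$y=|Ax^*|,$$
where $A$ has independent $\mathcal N(0,1/m)$ entries. Under a generative prior, $x^*=G(\theta^*)$ for a known network $G$ with few inputs. The standard approach [2, 4], which we call GD, is gradient descent on
$$f(\theta)=\tfrac12\big\|y-|AG(\theta)|\big\|^2 .$$

Hyder, Shah, Hegde and Asif [1] compared GD with two other methods. Alternating phase gradient descent (APGD) freezes the phases and descends on the resulting least-squares loss in the latent space. Alternating phase projected gradient descent (APPGD) takes one gradient step in $\mathbb R^n$ and projects back onto the range of $G$. On MNIST and CelebA, APPGD needed markedly fewer measurements than the other two. The authors attributed this to its ability to leave the range.

Their analysis treats the projection as exact. In their experiments it is computed by gradient descent over $\theta$. The three methods then use the same local search and have the same stationary points, so it is unclear why their measurement requirements should differ. This leaves open the main question raised by [1]: *does stepping outside the range save measurements when the projection must itself be found by gradient descent?*

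### 1.2 Our contributions

We show that it can, by a polynomial factor. Start from any generator that is regular in the sense of Section 2.4, with $J$ latent variables ranging over a cube of diameter $N$. We attach a faint texture controlled by $k$ further variables. Up to logarithmic factors, Theorem 1 shows that the two costs add for APPGD and multiply for the other methods:

| Method | Measurements |
|---|---|
| APPGD, projecting by gradient descent | succeeds with $k+JN^2$ |
| GD and APGD | fail between $k$ and $kN^2$, succeed above $kN^2$ |

Taking $J$ polylogarithmic and $JN^2=k$ gives $k$ against $k^2$. The result holds for every signal in the range, and APPGD needs no warm start for the latent variables. Corollary 2 transfers the gap to ReLU networks. Proposition 3 explains why no such gap appears if one assumes that local search solves every projection problem.

The result has three limits.

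- The generators are constructed. We do not prove that trained networks behave in this way.
- The lower bound concerns plain descent with steps below an inverse polynomial smoothness bound. It does not cover momentum or large steps.
- In the phaseless version the generator has one bright constant pixel, like a holographic reference, so every phase estimate is correct. The gap therefore comes from the way the range is searched. For linear measurements this pixel is not needed.

### 1.3 Prior work

Latent gradient descent was introduced for compressed sensing in [2], and projected gradient descent with generative priors in [3]. Guarantees for projected methods assume that an exact or nearly exact projection is available [1, 3, 5, 6]. This assumption is noted as a caveat in [7], and even inverting a generator is NP-hard in general [8]. For expansive networks with random weights, latent descent already works with a number of measurements nearly linear in the latent dimension [4, 9, 10].

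Direct comparisons of the two approaches have mostly established equivalences. Ha, Liu and Barber [11] showed that second-order critical points of a low-rank factorization are fixed points of projected gradient descent, and Proposition 3 follows their idea. General parametrizations are studied in [12]. Gaps between gradient methods and message passing are known in spiked matrix-tensor models [13]. We know of no earlier polynomial separation in sample complexity between latent descent and projected descent that uses the same local solver.

Our generator uses random Fourier features [14], and Lemma 5 is a standard covering argument in the style of [2, 15]. That a finely rippled energy turns gradient flow into dry friction is a classical idea in mechanics; see [16]. The new point is that a Gaussian measurement matrix makes a few latent variables pay the friction of all the others.

## 2. Algorithm

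The latent domain $\Theta$ is a box. A *descent step* on a loss $\mathcal L$ is
$$\theta^+=\operatorname{clip}_\Theta\big(\theta-\mu\nabla\mathcal L(\theta)\big),$$
where clipping is coordinatewise. GD repeats this step on $f$. We now recall the other two methods of [1], writing $x_s=G(\theta_s)$ for the outer iterates.

### 2.1 Phase update

Both methods set $p_s=\operatorname{sign}(Ax_s)$. APGD then takes $T_{in}$ descent steps on $\frac12\|p_s\odot y-AG(\theta)\|^2$, starting at $\theta_s$.

### 2.2 Gradient descent update

APPGD instead forms
$$w_s=x_s+\eta A^T(p_s\odot y-Ax_s).$$
Except in Proposition 3, we take $\eta=1$.

### 2.3 Projection step

APPGD then takes $T_{in}$ descent steps on $g_{w_s}(\theta)=\frac12\|w_s-G(\theta)\|^2$, starting at $\theta_s$. The last iterate is $\theta_{s+1}$. We do not assume that it is a global minimizer.

### 2.4 Analysis

Fix $\alpha\in(0,1)$. Throughout, $k$ is sufficiently large in terms of $\alpha$, and $c,C$ are positive constants depending only on $\alpha$. Let
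$$\ell=\log k,\qquad 1\le J\le\sqrt k,\qquad \ell\le N\le\sqrt k,$$
$$\mathcal T=[0,N/\sqrt J]^J,\qquad \Theta=\mathcal T\times\Big[-\tfrac1{4\sqrt k},\tfrac1{4\sqrt k}\Big]^k .$$
We write $\theta=(t,z)$ and call $t$ the *pose*.

A $C^2$ map $P$ from $\mathcal T$ to the unit sphere of $\mathbb R^{n_0}$, with $n_0\le k^4$, is **regular** if $\|DP\|\le1/\alpha$, $\|D^2P\|\le k$, and
$$\Big\langle DP(t)\frac{t'-t}{r},\,P(t')\Big\rangle\ \ge\ \begin{cases}\alpha r,& 0<r\le1,\\ \alpha/N,& r>1,\end{cases}\qquad r=\|t-t'\|. \tag{1}$$
Thus moving straight toward a target always improves the fit. Since $\mathcal T$ has diameter $N$, a uniform slope of order $1/N$ is the best possible. Regular maps exist for $\alpha=1/20$ (Section 3.1).

**Theorem 1.** *Let $P$ be regular. There is a smooth map $E$ with $\|E\|,\|DE\|\le3/\ell$ on $\Theta$ such that*
$$G(t,z)=\big(k^8,\ P(t),\ E(t,z)\big)$$
*has $n\le10k^4$ outputs and the following property. Fix any $\theta^*,\theta_0\in\Theta$ and any $k\ell^6\le m\le k^3$. With probability at least $1-1/k$ over $A$:*

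1. *If $m\ge(k+JN^2)\ell^6$, then APPGD started at $\theta_0$, with a constant step $\mu\le k^{-15}$ and $T_{in}\ge k^2/\mu$, satisfies*
$$\|x_{s+1}-x^*\|\le\tfrac12\|x_s-x^*\|\qquad\text{for all }s\ge0.$$
2. *If $m\le kN^2/\ell^5$, then from every start with $\|t-t^*\|\ge N/8$, and for all step sizes in $(0,k^{-15}]$, every iterate of GD and of APGD satisfies*
$$\|G(\theta)-x^*\|\ge\sqrt\alpha .$$
*A uniformly random start has $\|t-t^*\|\ge N/8$ with probability at least $1-e^{-J/2}$.*
3. *If $m\ge kN^2\ell^2$, then GD and APGD with a constant step $\mu\le k^{-15}$ converge to $\theta^*$ from every start.*

*The same holds for linear measurements $y=Ax^*$, with the constant coordinate of $G$ and the phase update omitted.*

**Corollary 2.** *For every fixed $K\ge1$ and all large $k$, there is a ReLU generator with one hidden layer, size $k^{O(K)}$ and at most $2k$ inputs, with the following property. Fix any signal in its range, any start, and any*
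$$2k\log^6k\le m\le k^2/\log^7k .$$
*Let $\mu=k^{-15}$. With probability $1-o(1)$, APPGD reaches error $k^{-K}$ within $k^{18}$ descent steps, while GD and APGD have error at least $1/5$ throughout $k^K$ uniform restarts of $k^K$ steps each.*

**Idea of the proof.** While the pose is wrong, the texture variables fit the noise in the back-projected residual $A^TA(G(\theta)-x^*)$. In GD this noise changes substantially whenever the pose moves one unit. A constant fraction of the texture variables must then move, which dissipates about $\sqrt{k/m}$ of the loss. The loss is bounded, so the pose can travel only about $\sqrt{m/k}$ units. In APPGD the residual is frozen during the inner loop, and the pose travels the whole distance in the first projection. Section 3 gives the full proof.

APPGD does not escape from the points at which GD stalls. The gradient of $g_{w_s}$ at $\theta_s$ is $\eta\nabla f(\theta_s)$, so it would stall there too. It succeeds by not arriving at them. For a related reason, a gap cannot be derived from the hypothesis that local search always finds the projection.

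**Proposition 3.** *Let $G$ be any generator with $\eta\|A(x-x')\|^2\le\|x-x'\|^2$ on its range. Let $\theta$ be a local minimizer of $f$, and let $w$ be the update of Section 2.2 at $x=G(\theta)$. Then $\theta$ is a local minimizer of $g_w$.*

*Proof.* With $p=\operatorname{sign}(Ax)$ and $x'=G(\theta')$,
$$f(\theta')\le\tfrac12\|p\odot y-Ax'\|^2\le f(\theta)+\tfrac1\eta\Big(\tfrac12\|x'-x\|^2-\langle w-x,x'-x\rangle\Big).$$
The last bracket equals $g_w(\theta')-g_w(\theta)$. ∎

So if all local minimizers of all the losses $g_w$ are global, then $f$ has no spurious local minimizer in any region where APPGD contracts for every choice of exact projection.

## 3. Models and Proofs

We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and use the real inner product. We use three standard facts [17]:

- *Bernstein's inequality.* An average of $M$ independent centered variables of bounded sub-exponential norm exceeds $x\le1$ in absolute value with probability at most $2e^{-cMx^2}$.
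- *Gaussian concentration.* An $L$-Lipschitz function of a standard Gaussian vector falls $x$ below its mean with probability at most $e^{-x^2/2L^2}$.
- *Norm bound.* $\|A\|\le2+\sqrt{n/m}$ with probability at least $1-e^{-m/2}$.

### 3.1 The generator

**Lemma 4.** *Let $\sigma\ge1$ be a random variable and $\kappa(t)=\mathbb E\exp(-\|t\|^2/2\sigma^2)$. There are $2k^3$ frequencies $\omega_\nu\in\mathbb R^J$ with $\|\omega_\nu\|^2\le k$ such that the feature map*
$$t\mapsto(2k^3)^{-1/2}\big(e^{i\langle\omega_\nu,t\rangle}\big)_\nu$$
*has a real Hermitian kernel $\hat\kappa(t-t')$. On $\|t\|\le N$, the values, gradients and Hessians of $\hat\kappa$ and $\kappa$ differ by at most $1/k$.*

*Proof.* Draw $k^3$ independent copies of $\xi/\sigma$, with $\xi$ standard Gaussian, and include their negatives. The norm bound holds with high probability. At a fixed point and in a fixed unit direction, Bernstein's inequality gives error at most $1/(2k)$, except with probability $2e^{-ck}$. Derivatives up to order three are at most $k^{3/2}$. A union bound over a net of mesh $k^{-4}$, which has size $e^{CJ\ell}$, completes the proof. ∎

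**A regular map.** Let $\sigma$ equal $1$ with probability $1/2$, and otherwise be uniform on $[1,2N]$. As a function of $r=\|t\|$, the kernel has $-\kappa'(r)\ge r/4$ for $r\le1$. For $1\le r\le N$,
$$-\kappa'(r)\ge\frac1{4N}\int_r^{2r}\frac r{\sigma^2}e^{-1/2}\,d\sigma\ge\frac1{14N}.$$
Both $\kappa$ and $\hat\kappa$ have zero gradient at the origin, so their gradients differ by at most $\min(r,1)/k$. Hence the feature map is regular with $\alpha=1/20$.

**The texture.** Let $Q(t)$ be the feature map for the constant $\sigma=N/\ell$, with kernel $\hat\kappa_Q$. For $r=\|t-t'\|$,
$$\|DQ\|\le\frac{2\ell}N,\qquad \hat\kappa_Q(t-t')\ge\tfrac12\ \text{ if }r\le1,\qquad |\hat\kappa_Q(t-t')|\le\frac2k\ \text{ if }r\ge\frac N{16}. \tag{2}$$
Put $\phi_j=\sqrt k\,z_j\in[-\frac14,\frac14]$ and define
$$U(z)=k^{-1/2}\big(e^{i\phi_j}\big)_{j\le k},\qquad V(\theta)=\ell^{-1}\,Q(t)\otimes U(z).$$

**The ripple.** In this definition and in Section 3.4, $\theta_{[j]}$ denotes the $j$th coordinate of $\theta$. With $q=k^3$ and $\lambda=k^{-8}$, define
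$$R(\theta)=\frac{\lambda}{4\pi q^{3/2}\ell^2}\Big(e^{2\pi i\nu\theta_{[j]}/\lambda}\Big)_{j\le J+k,\ q<\nu\le2q}.$$
The vectors $\partial_jR$ are orthogonal and have norms in $[\frac12\ell^{-2},\ell^{-2}]$. Also $\|R\|\le\frac12k^{-10}$ and $\|D^2R\|\le k^{11}$.

Set $E=(V,R)$. It satisfies the bounds in Theorem 1. Each of the blocks $P,V,R$ has constant norm, and
$$\|DG\|\le C,\qquad \|D^2(P,V)\|\le Ck,\qquad \|DV(\theta)(u,0)\|\le2\|u\|/N. \tag{3}$$
Write $h=h(\theta)=G(\theta)-x^*$, with blocks $h_P,h_V,h_R$. Then $\|h\|\le3$.

### 3.2 Basic estimates

**Phases.** With overwhelming probability $\|A\|^2\le k^3$. The nonconstant part of $G$ then contributes at most $2k^{3/2}$ to each measurement. Except with probability $2m^{3/2}k^{3/2-8}\le2k^{-2}$, the constant pixel contributes more than this to all $m$ measurements. We work on these events. Then $\operatorname{sign}(AG(\theta))=\operatorname{sign}(Ax^*)$ on all of $\Theta$, so
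$$f=\tfrac12\|Ah\|^2,\qquad w_s=x^*+(I-A^TA)h(\theta_s),$$
and APGD coincides with GD. These are also the formulas for linear measurements. Both $f$ and $g_{w_s}$ have gradients of norm at most $Ck^3$ and Hessians of norm at most $k^{15}$.

**One step.** For use in Section 3.5, we allow a step to use any vector $\gamma$ with $\|\gamma-\nabla\mathcal L(\theta)\|\le\varepsilon$, where $\varepsilon\le k^{-2}$. Theorem 1 is the case $\varepsilon=0$.

Let $\Delta=\theta^+-\theta$, and define the *work* of the step as $W=\sum_j|\gamma_j||\Delta_j|$. Each $\Delta_j$ is opposite in sign to $\gamma_j$, and $|\Delta_j|\le\mu|\gamma_j|$. Smoothness therefore gives
$$\|\Delta\|_1\le\rho:=k^{-6},\qquad W\ge\|\Delta\|^2/\mu,\qquad \mathcal L(\theta)-\mathcal L(\theta^+)\ge W/2-\varepsilon. \tag{4}$$
Clipping is the projection onto $\Theta$, so for all $\theta'\in\Theta$,
$$\langle\nabla\mathcal L(\theta^+),\theta'-\theta^+\rangle\ge-\big(2\|\Delta\|/\mu+\varepsilon\big)\|\theta'-\theta^+\|. \tag{5}$$

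**Concentration.** A *test vector* has the form $a=\Pi\,DG(\theta)u$ or $a=\Pi(G(\theta+u)-G(\theta))$, where $\Pi$ retains some of the blocks and the arguments of $G$ lie in $\Theta$. Put $[a]=\|a\|+k^{-2}\|u\|$.

**Lemma 5.** *With probability at least $1-k^{-2}$, all test vectors satisfy*
$$|\langle Aa,Ab\rangle-\langle a,b\rangle|\le\delta\,[a][b],\qquad \delta=C\sqrt{k\ell/m}\le C\ell^{-5/2}. \tag{6}$$
*Moreover, suppose $a=h(\theta_0)$ and $b$ consists of the $P$ and $R$ blocks of $DG(\theta)(u,0)$ with $\|u\|=1$. Then the left side is at most $C\sqrt{J\ell/m}$, uniformly in $\theta$ and $u$.*

*Proof.* For fixed $a,b$, Bernstein's inequality bounds the left side by $x\|a\|\|b\|$, except with probability $2e^{-cmx^2}$. With $\hat u=u/\|u\|$, each test vector satisfies
$$a/\|u\|=\Pi\int_0^1DG(\theta+\tau r\hat u)\,\hat u\,d\tau,\qquad r\in\{0,\|u\|\}.$$
This is a $Ck^{12}$-Lipschitz function of $O(k)$ polynomially bounded parameters. The normalized test vectors therefore have a $k^{-10}$-net of size $e^{Ck\ell}$. Take a union bound over pairs in the net. Passing from the net to all vectors costs at most $Ck^{-7}\le\delta k^{-4}$, which the brackets absorb. In the second claim $a$ is fixed and $b$ depends on only $2J$ parameters, so a net of size $e^{CJ\ell}$ suffices. ∎

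**Lemma 6.** *Let $v=\theta^*-\theta$ and $r=\|t-t^*\|$.*

- (a) $\|h_P\|^2\ge\alpha\min(r,1)^2$ *and* $[h]\le2\|h\|$.
- (b) *If $r>1$ and $u=(t^*-t)/r$, then* $\langle h,DG(\theta)(u,0)\rangle\le-\alpha/(2N)$.
- (c) *If $r\le1$, then* $\langle h,DG(\theta)v\rangle\le-c\ell^{-2}\|v\|^2$.

*Proof.* The texture blocks satisfy
$$\langle V(\theta),V(\theta^*)\rangle=\ell^{-2}\hat\kappa_Q(t-t^*)\cdot\frac1k\sum_j\cos(\phi_j-\phi_j^*). \tag{7}$$
Integrating (1) gives the first part of (a). Equation (7) gives $\|h_V\|\ge c\|z-z^*\|/\ell$. Hence $\|v\|\le CN\|h\|$, which gives the second part.

Each block has constant norm. Its contribution to $-\langle h,DG\,\cdot\rangle$ is therefore the derivative of its inner product with the corresponding block of $x^*$. The block $P$ contributes at least the right side of (1) per unit of pose displacement toward $t^*$.

The cosines in (7) are positive, so the derivative of (7) along $(u,0)$ is at least $-\min(r,1)/k$. If $r\le1$, its derivative along $(0,z^*-z)$ is at least $c\ell^{-2}\|z-z^*\|^2$, by (2).

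The ripple contributes at most $k^{-10}$ in absolute value in (b), and at most $\ell^{-4}\|v\|^2$ in (c). Adding the three contributions proves both claims. ∎

### 3.3 Recovery: parts 1 and 3

**Part 1.** Fix an outer iteration and put $H=\|h(\theta_s)\|$. We prove the contraction whenever $H^2\ge k^2\varepsilon T_{in}$. The case $H=0$ is trivial.

Let $d=(I-A^TA)h(\theta_s)$. Up to an additive constant, the inner loss is
$$g=\tfrac12\|h\|^2-\langle d,h\rangle,\qquad\text{and (6) gives}\qquad|\langle d,h\rangle|\le4\delta H\|h\| .$$
By (4), $g$ increases by at most $H^2/k^2$ over any stretch of the inner loop. Completing the square shows that, for an inner iterate $\theta$ and any later inner iterate $\theta'$,
$$\|h(\theta')\|\le\|h(\theta)\|+(8\delta+2/k)H. \tag{8}$$
Also $g\ge-8\delta^2H^2$, so the total work of the loop is at most $2H^2$. Since $T_{in}\ge k^2/\mu$, some step has $\|\Delta\|/\mu\le\sqrt2H/k$. By (5), its endpoint $\bar\theta=(\bar t,\bar z)$ satisfies
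$$\big\langle h(\bar\theta)-d,\ DG(\bar\theta)(\theta'-\bar\theta)\big\rangle\ge-\frac{4H}k\|\theta'-\bar\theta\|\qquad\text{for all }\theta'\in\Theta. \tag{9}$$

We claim that $\|\bar t-t^*\|\le1$. Suppose this fails for $s=0$, and take $\theta'=(t^*,\bar z)$. Apply Lemma 6(b) to $h(\bar\theta)$. For $d$, use the second claim of Lemma 5 on the blocks $P,R$, and use (3) and (6) on the block $V$. Then (9) gives
$$-\frac\alpha{2N}+C\sqrt{\frac{J\ell}m}+\frac{C\delta}N\ \ge\ -\frac{12}k .$$
This is false, because $m\ge JN^2\ell^6$ and $N\le\sqrt k$. For $s\ge1$, the bound (10) below gives $H\le C\ell^{-1/2}$ by induction. The claim then follows from (8) and Lemma 6(a).

Now take $\theta'=\theta^*$ in (9). Lemma 6(c) and (6) give
$$\|\bar\theta-\theta^*\|\le C\ell^2(\delta+1/k)H .$$
By (3) and (8),
$$\|h(\theta_{s+1})\|\le C\ell^{-1/2}H\le H/2. \tag{10}$$

**Part 3.** Here $\delta\le C/(N\sqrt\ell)$. The derivative of $f$ in a direction $v$ is $\langle Ah,A\,DG\,v\rangle$. By (6), it is within $C\delta\|h\|\|v\|$ of $\langle h,DG\,v\rangle$. Lemma 6(b) and (c) thus give a feasible direction of strict descent at every $\theta\ne\theta^*$.

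By (4), $\|\Delta\|\to0$ along GD. By (5), no limit point has such a direction. Since $\Theta$ is compact, the iterates converge to $\theta^*$. ∎

### 3.4 Failure of latent descent: part 2

Assume $k\ell^6\le m\le kN^2/\ell^5$. In particular $m\le k^2$ and $N$ is large. Call a pose or an iterate *far* if $\|t-t^*\|\ge N/16$. At far points, Lemma 6(a) and (6) give $\|h\|\ge\sqrt\alpha$ and $\|Ah\|\ge\sqrt\alpha/2$.

We prove that the iterates remain far for $1/\varepsilon$ steps, which means forever when $\varepsilon=0$. Since $f\le5$, inequality (4) bounds the total work of these steps by $12$.

We use two lemmas, proved below. Each holds on an event of probability at least $1-e^{-ck}$, intersected with the events of Section 3.2. Both hold for all trajectories simultaneously.

**Lemma 7 (motion costs work).** *Any sequence of descent steps on $f$ that leads from $\theta$ to $\theta'$ through far iterates has total work at least*
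$$\frac{c}{\ell^2\sqrt m}\big(\|\theta-\theta'\|_1-\rho\big).$$

**Lemma 8 (the pose drags the texture).** *There is $c_1=c_1(\alpha)>0$ with the following property. Call an iterate* slow *if the step from it has*
$$\|\Delta\|/\mu\le\tau:=\frac{\sqrt{c_1k}}{2\ell\sqrt m}.$$
*Any two slow far iterates with $\|t-t'\|\ge1$ satisfy $\|z-z'\|_1\ge c_1\sqrt k/8$.*

**Proof of part 2.** Write $r=\|t-t^*\|$. Suppose that $r\ge N/8$ initially and that $r<N/16$ at some later step. For integers $0\le i\le N/16-1$, consider the shells
$$S_i=\{N/8-i-1\le r<N/8-i\}.$$
Let *run $i$* be the maximal block of consecutive iterates in $S_i$ just before the first time that $r<N/8-i-1$. The runs are disjoint and ordered in time, and all iterates up to the end of the last run are far. The steps taken from the iterates of one run have total length at least $1-\rho\ge1/2$.

Group the runs into consecutive triples. For each triple there are two cases.

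- The first or the third run contains no slow iterate. By (4), that run has work at least $\tau/2$.
- Both contain a slow iterate. These two iterates have $\|t-t'\|\ge1$. By Lemmas 7 and 8, the work between them is at least $c\ell^{-2}\sqrt{k/m}$.

There are at least $N/50$ triples, and they occupy disjoint time intervals. The total work is therefore at least
$$cN\ell^{-2}\sqrt{k/m}\ \ge\ c\sqrt\ell\ >\ 12,$$
a contradiction.

Finally, rescale $\mathcal T$ to the unit cube. A ball of radius $N/8$ becomes a ball of radius $\sqrt J/8$. Its volume is at most $(2\pi e/64)^{J/2}\le e^{-J/2}$. ∎

**Proof of Lemma 7.** For $\beta\in\mathbb R^m$, put
$$\varphi_{j,\beta}(\theta_{[j]})=\langle\beta,A\,\partial_jR(\theta)\rangle .$$
This function of one variable has period $\lambda$ and mean zero. Let $\operatorname{avg}$ denote the average over a period. We first show that
$$\operatorname{avg}|\varphi_{j,\beta}|\ge\frac{\|\beta\|}{4\ell^2\sqrt m}\qquad\text{for all }j\text{ and all }\beta. \tag{11}$$

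For a fixed unit vector $\beta$, the vector $\xi=\sqrt mA^T\beta$ is standard Gaussian. The function $\xi\mapsto\operatorname{avg}|\langle\xi,\ell^2\partial_jR\rangle|$ has mean at least $\frac12\sqrt{2/\pi}>0.39$. By Parseval's identity it is $q^{-1/2}$-Lipschitz. It is therefore at least $1/3$, except with probability $e^{-cq}$.

Take a union bound over $j$ and over a $k^{-3}$-net of unit vectors $\beta$. The net has size $e^{Cm\ell}$, and $m\ell=o(q)$. Passing to all unit vectors costs at most $k^{-3}\sqrt{m/q}\,\|A\|\le k^{-2}$. This proves (11).

Now cut the trajectory into windows. A window starts at an iterate $\theta^a$ and ends at the first iterate $\theta^b$ with $\|\theta^b-\theta^a\|_1\ge\rho$. Put $\beta=Ah(\theta^a)$ and
$$\psi_j=\langle\beta,A\,\partial_j(P,V)(\theta^a)\rangle+\varphi_{j,\beta}.$$
Here the first term is a constant, with $(P,V)$ padded by zeros. Adding a constant to a mean-zero function can at most halve its average absolute value. So (11) gives
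$$\operatorname{avg}|\psi_j|\ge F:=\frac{\sqrt\alpha}{16\ell^2\sqrt m}\ge\frac c{\ell^2k}.$$
By (3), every step in the window uses a vector $\gamma$ with
$$|\gamma_j-\psi_j(\theta_{[j]})|\le Ck\|A\|^2\rho+\varepsilon\le Ck^{-2}\le F/4 .$$

Let $\tilde\psi_j=(|\psi_j|-F/4)_+$. It is $k^{15}$-Lipschitz, has average at least $3F/4$, and is at most $|\gamma_j|$ at the start of each step. Its integral over the interval that coordinate $j$ crosses in one step is thus at most
$$\big(|\gamma_j|+k^{15}|\Delta_j|\big)|\Delta_j|\le2|\gamma_j||\Delta_j| .$$
These intervals cover the segment from $\theta^a_{[j]}$ to $\theta^b_{[j]}$. Counting complete periods and summing over $j$ gives
$$2\sum_{\text{window}}W\ \ge\ \tfrac34F\big(\|\theta^b-\theta^a\|_1-2k\lambda\big)\ \ge\ \tfrac38F\|\theta^b-\theta^a\|_1 .$$
Sum over the complete windows and use the triangle inequality. The final incomplete window has displacement less than $\rho$. ∎

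**Proof of Lemma 8.** Let $\beta(t)=Ah_P$, which involves only the columns of $A$ belonging to $P$. With $\mathbf e_j$ the $j$th basis vector of $\mathbb C^k$, define
$$\xi_j(t)=\sqrt m\,\big\langle\beta(t),A(iQ(t)\otimes\mathbf e_j)\big\rangle,\qquad \zeta_j(t)=\sqrt m\,\big\langle\beta(t),A(Q(t)\otimes\mathbf e_j)\big\rangle,$$
where the tensor products are placed in the block $V$.

*Step 1: the force on the texture.* At a far iterate, define $\mathcal E\in\mathbb R^k$ by
$$\ell\sqrt m\,\gamma_{z_j}=\xi_j(t)\cos\phi_j-\zeta_j(t)\sin\phi_j+\mathcal E_j. \tag{12}$$
The first two terms equal $\ell\sqrt m\,\langle\beta(t),A\,\partial_{z_j}V\rangle$.

For a unit vector $v\in\mathbb R^k$, put $b=DV(\theta)(0,v)$ and $b'=DR(\theta)(0,v)$. Then $\|b\|=\ell^{-1}$ and $\|b'\|\le\ell^{-2}$, and
$$\frac{|\langle\mathcal E,v\rangle|}{\ell\sqrt m}\le|\langle A(h_V+h_R),Ab\rangle|+|\langle Ah,Ab'\rangle|+\varepsilon .$$
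By (2), $|\langle h_V,b\rangle|=|\langle V(\theta^*),b\rangle|\le2\ell^{-2}/k$. Also $|\langle h,b'\rangle|\le k^{-10}$ and $[h_V+h_R]\le3/\ell$. By (6), the right side above is at most $C\delta\ell^{-2}$. Hence $\|\mathcal E\|^2\le Ck/\ell$, and at most $Ck/\ell$ indices have $|\mathcal E_j|>1$.

*Step 2: many forces reverse.* Condition on the columns belonging to $P$, and assume that (6) holds for that block. Fix far poses $t,t'$ with $\|t-t'\|\ge1$.

The triangle $P(t^*),P(t),P(t')$ lies on the unit sphere, so its circumradius is at most $1$. Its sides are at least $\sqrt\alpha$, by the integration of (1) used in Lemma 6(a). By the law of sines, its angle at $P(t^*)$ has sine at least $\sqrt\alpha/2$. By (6), the vectors $\beta(t)$ and $\beta(t')$ have squared norms in $[\alpha/2,5]$, and their angle has cosine at most $1-c$ in absolute value.

The quadruples $(\xi_j(t),\xi_j(t'),\zeta_j(t),\zeta_j(t'))$ are centered Gaussian. They are independent over $j$, because they use disjoint columns of $A$. Since $\hat\kappa_Q$ is real, the pair of $\xi$'s is independent of the pair of $\zeta$'s. Within each pair the variances are $\|\beta(t)\|^2$ and $\|\beta(t')\|^2$, and the covariance is $\langle\beta(t),\beta(t')\rangle\,\hat\kappa_Q(t-t')$. The event
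$$\xi_j(t)\ge5,\qquad \xi_j(t')\le-5,\qquad |\zeta_j(t)|,\ |\zeta_j(t')|\le1$$
therefore has probability at least $2c_1$, for some $c_1(\alpha)>0$. By Bernstein's inequality it occurs for at least $c_1k$ indices, except with probability $e^{-ck}$.

Take a union bound over a $k^{-5}$-net of the admissible pairs $(t,t')$. The net has size $e^{CJ\ell}=e^{o(k)}$. When $\|A\|^2\le k^3$, the functions $\xi_j$ and $\zeta_j$ are $Ck^4$-Lipschitz. So every admissible pair has at least $c_1k$ indices with
$$\xi_j(t)\ge4,\qquad \xi_j(t')\le-4,\qquad |\zeta_j(t)|,\ |\zeta_j(t')|\le2 .$$

*Step 3: slow iterates follow the forces.* Take two slow far iterates as in the lemma, and the indices just found. Discard the at most $Ck/\ell$ indices for which $|\mathcal E_j|>1$ at either iterate. Since $|\phi_j|\le1/4$, equation (12) gives, for each remaining index,
$$\gamma_{z_j}\ge\frac2{\ell\sqrt m}\ \text{ at the first iterate},\qquad \gamma_{z_j}\le-\frac2{\ell\sqrt m}\ \text{ at the second}.$$
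If the step in such a coordinate is not clipped, it contributes at least $4/(\ell^2m)$ to $\|\Delta\|^2/\mu^2$. At a slow iterate this can happen for at most $c_1k/16$ indices.

So at least $c_1k/2$ coordinates are clipped at both iterates. For these, $z_j$ is within $\rho$ of its lower bound and $z_j'$ is within $\rho$ of its upper bound. Each of them contributes at least $1/(4\sqrt k)$ to $\|z-z'\|_1$. ∎

The failure probabilities of all the events used sum to less than $1/k$. This completes the proof of Theorem 1.

### 3.5 The ReLU model: proof of Corollary 2

Take $J=\lfloor\ell^2\rfloor$, $N=\sqrt{k/J}$, and the regular map of Section 3.1. The stated range of $m$ then satisfies the hypotheses of both part 1 and part 2.

Every nonconstant real coordinate of $G$ has the form $a\cos(\langle\omega,\theta\rangle+b)$, with $|a|\le1$ and $\|\omega\|\le k^{12}$. Its argument ranges over an interval of length at most $k^{13}$.

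Let $\varepsilon=k^{-2K-21}$, and replace each cosine by its piecewise linear interpolant with mesh $\varepsilon k^{-20}$. The resulting map $\tilde G$ has one hidden ReLU layer, a linear output layer, and size $k^{O(K)}$. For any convention that assigns the ReLU a derivative in $[0,1]$ at zero,
$$\|\tilde G-G\|\le4\varepsilon k^{-18},\qquad \|D\tilde G-DG\|\le4\varepsilon k^{-6}.$$

Let the signal be $\tilde G(\theta^*)$. The phase argument of Section 3.2 applies unchanged. Since $\|A\|^2\le k^3$, every gradient computed by the three methods for $\tilde G$ is within $\varepsilon$ of the corresponding gradient for $G$ at the same latent points. Sections 3.3 and 3.4 therefore apply.

With $T_{in}=k^{17}$, APPGD halves $\|h\|$ in each outer iteration until
$$\|h\|\le k\sqrt{\varepsilon T_{in}}=k^{-K-1}.$$
This takes fewer than $k$ outer iterations, and the error for $\tilde G$ is then at most $k^{-K}$.

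With probability at least $1-k^Ke^{-J/2}=1-o(1)$, all $k^K$ random starts satisfy $\|t-t^*\|\ge N/8$. From each of them, GD and APGD remain far for $1/\varepsilon\ge k^K$ steps. Their error is at least $\sqrt{1/20}-\varepsilon>1/5$ throughout. ∎
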